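\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hz}{\hat{z}}
\newcommand{\cA}{\mathcal{A}}

\title{Optimal Probabilistic Error Bounds for One-Pass Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With zero-mean roundoffs, the error in the sequentially accumulated inner product of two real $n$-vectors grows like $\sqrt{n}\,u$ rather than $n\,u$. We ask whether any arithmetic can do better. We admit every algorithm that reads the data once, in order, and retains one of $M$ states between steps. The number format, the rounding rule, and the bias and correlation of the roundoffs are arbitrary. Random bits and the step counter are free.

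Consider real data with $1\leq|\vx|^T|\vy|\leq 2^B$, dimension $n\geq 2$, and failure probability $\delta\leq 10^{-9}$. We prove that the smallest error, relative to $|\vx|^T|\vy|$, that can be guaranteed for all such data is within absolute constant factors of
\[
\min\left\{n\,u,\ \sqrt{n\ln(2/\delta)}\;u,\ \sqrt{u\ln(2/\delta)},\ 1\right\},\qquad u=B/M.
\]
The first three terms are attained by recursive floating point summation with stochastic rounding. The constants are explicit, but far apart.

For sufficiently small error and failure probability, this determines the memory for an inner product up to an additive constant number of bits. It does the same for approximate counting over a large range, where the known upper and lower bounds differed by a factor of up to three.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65G50, 65Y20, 60G42, 68Q17

\section{Introduction}
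Wilkinson's intuition \cite[Section 1.33]{Wilk} that $n$ roundoffs of size $u$ add up to $\sqrt{n}\,u$ has been turned into rigorous bounds for: backward errors by Higham \& Mary \cite{HM19}; forward errors of inner products by Ipsen \& Zhou \cite{IZ}; general summation by Hallman \& Ipsen \cite{HI}; and stochastic rounding by Connolly, Higham \& Mary \cite{CHM} and El Arar et al.\ \cite{EA23}, see also the survey \cite{EA26}. In particular, if each roundoff has zero mean given the earlier ones, then the martingale in \cite{IZ} shows that with probability at least $1-\delta$,
\begin{equation}\label{e_IZ}
\left|\mathrm{fl}(\vx^T\vy)-\vx^T\vy\right|\leq |\vx|^T|\vy|\,\sqrt{u\left((1+u)^{2n}-1\right)\ln(2/\delta)}.
\end{equation}
For $nu\leq 1$ the square root has order $\sqrt{n\ln(2/\delta)}\,u$. Ipsen and Zhou observe that under rounding to nearest (\ref{e_IZ}) fails for long non-negative vectors. They ask whether $\delta$ must be coupled to $n$, and whether the roundoffs should be given a dimension-dependent bias.

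All of these results are upper bounds, for one number system and one model of roundoff. They do not say how the error \emph{has to} depend on $n$ and $\delta$. The same storage could be spent on a different number format, on a compensation term, or on several partial sums, and the roundoffs could be biased or correlated on purpose. We determine, up to a constant factor, what is achievable by all such means together.

\paragraph{Contributions}
An \emph{accumulator} is any randomized algorithm that reads $(x_1,y_1),\ldots,(x_n,y_n)$ once, in this order, and retains one of $M$ states between steps. It has to handle all real data with $1\leq|\vx|^T|\vy|\leq 2^B$. Abbreviate
\begin{equation}\label{e_psi}
\lambda\equiv\ln(2/\delta),\qquad
\Psi(u)\equiv\min\left\{n\,u,\ \sqrt{n\lambda}\;u,\ \sqrt{\lambda u},\ 1\right\}.
\end{equation}
For $n\geq2$ and $\delta\leq10^{-9}$, the best error $\varepsilon_*$ relative to $|\vx|^T|\vy|$ that an accumulator can guarantee with probability $1-\delta$ satisfies (Theorem~\ref{t_main})
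\[
10^{-12}\,\Psi(B/M)\leq\varepsilon_*\leq 32\,\Psi(B/M).
\]
The lower bound is the main result. It assumes nothing about roundoffs, and it holds already for non-negative data. It shows that for $\lambda\leq n\leq 1/u$, both factors $\sqrt{n}$ and $\sqrt{\ln(2/\delta)}$ in (\ref{e_IZ}) are forced by the size of the memory alone. The upper bound is attained by floating point arithmetic with stochastic rounding, whose error bound stops growing at $n=1/u$.

The closest lower bounds come from the study of data streams. Nelson \& Yu \cite{NY} show that a variant of the Morris counter \cite{Mor} counts up to $K$ with relative error $\varepsilon$ in $\log_2\log_2K+2\log_2(1/\varepsilon)+\log_2\log_2(1/\delta)+\mathcal{O}(1)$ bits. Their lower bound matches this within a factor $3+o(1)$. Braverman, Garg \& Woodruff \cite{BGW} show that the majority of $n$ random bits needs $\Omega(\log n)$ bits of memory. However, a constant factor in the number of bits cannot distinguish $u$ from $\sqrt{u}$, or $\sqrt{n}$ from $n^{1/10}$. Sharp results are available for deterministic counting (Wang \cite{Wang}), and for estimating a probability with a time-invariant automaton (Leighton \& Rivest \cite{LR}). Our bound applies to randomized, time-dependent algorithms, and loses only a constant factor in the number of \emph{states}. For small $\varepsilon$ and $\delta$ and large $K$, it closes the gap in \cite{NY} (Corollary~\ref{c_count}).

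\paragraph{Overview}
We begin with the model and the upper bound (Section~\ref{s_upper}). A short lower bound for the mean square error introduces the main device, a penalized minimum over all states (Section~\ref{s_ms}). The probabilistic lower bound (Section~\ref{s_lower}) applies this device to quantiles. We then derive the optimal error and memory (Section~\ref{s_opt}), and finish with the limitations of the results (Section~\ref{s_conc}).

\section{Upper bound}\label{s_upper}
We define accumulators (Section~\ref{s_model}), and then bound the error under stochastic rounding for all dimensions (Section~\ref{s_sr}).

\subsection{Accumulator model}\label{s_model}
An accumulator with $M$ states consists of measurable maps $f_1,\ldots,f_{n+1}$ and a random seed $\omega$ that is independent of the data. It operates as in the left column of Table~\ref{tab_acc}.

\begin{table}[ht]
\caption{General accumulator, and the special case of stochastic rounding}\label{tab_acc}
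\begin{center}
\begin{tabular}{|c||l|l|}\hline
 & General accumulator & Stochastic rounding\\ \hline\hline
Start & $\sigma_0=1$ & $\hz_0=0$\\
Step $k$ & $\sigma_k=f_k(\sigma_{k-1},x_k,y_k,\omega)\in\{1,\ldots,M\}$ & $\hz_k=\mathrm{SR}(\hz_{k-1}+x_ky_k)$\\ \hline
Output & $\hz=f_{n+1}(\sigma_n,\omega)\in\mathbb{R}$ & $\hz=\hz_n$\\ \hline
\end{tabular}
\end{center}
\end{table}

Only the $\log_2M$ bits carried from one step to the next are counted. The model includes fixed point, logarithmic and tapered formats. It also includes compensated, blocked and pairwise summation, with all their registers counted in the state.

\begin{definition}\label{d_acc}
Let $B\geq1$ be an integer. An accumulator is \emph{$(\varepsilon,\delta)$-accurate on $B$ binades} if for all $\vx,\vy\in\mathbb{R}^n$ with $1\leq|\vx|^T|\vy|\leq2^B$,
\[
\Pr\left[\,|\hz-\vx^T\vy|>\varepsilon\,|\vx|^T|\vy|\,\right]\leq\delta.
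\]
\end{definition}

Thus the relative forward error is at most $\varepsilon$ times the condition number $|\vx|^T|\vy|/|\vx^T\vy|$. The lower limit 1 only fixes the scale.

\subsection{Stochastic rounding}\label{s_sr}
Let $p\geq1$ and $u=2^{-p}$. The floating point system $\mathbb{F}$ consists of the multiples of $2u$ in $[0,1]$, the multiples of $2^{i+1}u$ in $[2^i,2^{i+1}]$ for $0\leq i\leq B$, and their negatives. Hence
\begin{equation}\label{e_size}
|\mathbb{F}|=(B+2)\,2^p+1\leq4B\,2^p.
\end{equation}
For $|v|\leq2^{B+1}$, stochastic rounding $\mathrm{SR}(v)$ uses fresh randomness to return one of the neighbors of $v$ in $\mathbb{F}$, so that the mean equals $v$. Larger arguments are mapped to the closest element of $\mathbb{F}$.

\begin{lemma}[Azuma--Hoeffding \cite{McD}, Freedman \cite{Fre}]\label{l_conc}
Let $Z_0=0,Z_1,\ldots,Z_n$ be a martingale. Let each increment lie in an interval of length $H$ that is determined by the past, and let the conditional variances of the increments sum to at most $V$.

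Then for $t>0$,
\[
\Pr[|Z_n|\geq t]\leq 2\exp\left(-\frac{2t^2}{nH^2}\right),\qquad
\Pr[|Z_n|\geq t]\leq 2\exp\left(-\frac{t^2}{2(V+Ht)}\right).
\]
\end{lemma}

The first two terms below are the familiar ones. The third is known for counters, where all summands equal one \cite{Mor,Csu,NY}, and we extend it to signed real summands.

\begin{theorem}\label{t_upper}
Let $0<\delta<1$, $u=2^{-p}$, and
$\varepsilon\equiv4\min\{nu,\sqrt{n\lambda}\,u,\sqrt{\lambda u}\}\leq1$.

Then stochastic rounding in Table~\ref{tab_acc} is $(\varepsilon,\delta)$-accurate on $B$ binades.
\end{theorem}

\begin{proof}
Set $A\equiv|\vx|^T|\vy|$ and $H\equiv4uA$. Let $Z_k$ be the error $\hz_k-\sum_{j\leq k}x_jy_j$, frozen at the first time its magnitude exceeds $\varepsilon A$. It suffices to show $\Pr[|Z_n|>\varepsilon A]\leq\delta$.

If the error is not yet frozen before step $k$, then $v\equiv\hz_{k-1}+x_ky_k$ satisfies $|v|\leq2A\leq2^{B+1}$. The neighbors of $v$ are at most $2u\max\{|v|,1\}\leq H$ apart. Hence $Z_k$ is a martingale with increments as in Lemma~\ref{l_conc}. Since $\hz_{k-1}\in\mathbb{F}$, the distance $d$ from $v$ to $\mathbb{F}$ is at most $|x_ky_k|$. The conditional variance of step $k$ is at most $dH\leq|x_ky_k|\,H$, so we can take $V=AH$.

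If $\varepsilon=4nu$, then $|Z_n|\leq nH=\varepsilon A$. If $\varepsilon=4\sqrt{n\lambda}\,u$, the first inequality in Lemma~\ref{l_conc} gives the probability $2e^{-2\lambda}\leq\delta$. If $\varepsilon=4\sqrt{\lambda u}$, the second one gives at most $2\exp(-\varepsilon^2/(16u))=\delta$.
\end{proof}

\begin{remark}[Comparison]
The experiments in \cite{IZ} use $u=2^{-24}$ and $\delta=10^{-16}$. The square root in (\ref{e_IZ}) is about $0.58$ at $n=10^8$, and grows exponentially thereafter. For stochastic rounding with fused multiply-add, Theorem~\ref{t_upper} gives $\varepsilon\leq0.006$ for every $n$, with the same~$\delta$.
\end{remark}

\section{A motivating mean square lower bound}\label{s_ms}
All our lower bounds use $\vy=\one\equiv(1,\ldots,1)^T$ and a random $\vx$. Following Yao \cite{Yao}, we bound the error for each fixed seed, and then average over the seed.

With $M$ states for a range of length $n$, one expects an error of $n/M$ in every step. The difficulty is that an accumulator can crowd its states into small regions, and then make almost no error for many steps. We therefore use a potential that charges for crowding as well. It is a discrete version of the touching paraboloids behind the Aleksandrov and Krylov estimates for diffusions \cite{Kry}.

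\begin{theorem}\label{t_ms}
Let an accumulator have $M$ states, and let $2\leq n\leq M$.

Then there is an $\vx\in[0,1]^n$ so that for $\vy=\one$,
\[
\sqrt{\E\,(\hz-\vx^T\vy)^2}\geq\frac{\sqrt{n}}{576}\cdot\frac{n}{M}.
\]
\end{theorem}

\begin{proof}
Set $D\equiv\lceil n/2\rceil$, $N\equiv\lfloor n/2\rfloor$, $h\equiv D/M\leq1$ and $a\equiv h^2/1728$. Choose $x_1=\cdots=x_D=\xi/D$ and $x_{D+t}=\frac12+X_t$, $1\leq t\leq N$. Here $\xi$ is uniform on $[0,D]$, the $X_t$ are uniform on $[-\frac12,\frac12]$, and all are independent. Fix the seed.

Put the accumulator into state $s$ after step $D+t$, and define
\[
R_t(s,v)\equiv\E\left(\hz-\tfrac{N}{2}-v-X_{t+1}-\cdots-X_N\right)^2,\qquad R_t(v)\equiv\min_sR_t(s,v).
\]
Each $R_t(s,v)-v^2$ is affine in $v$, so $R_t(v)$ is piecewise quadratic with fewer than $M$ break points. Conditioning on $X_t$ gives $R_{t-1}(v)\geq\E\,R_t(v+X_t)$. Define the potential and the excess
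\[
\Phi_t(\xi)\equiv\min_v\left\{R_t(v)+a(v-\xi)^2\right\},\qquad
H_t(v,\xi)\equiv R_t(v)+a(v-\xi)^2-\Phi_t(\xi)\geq0.
\]
If $v(\xi)$ is the smallest minimizer for $\Phi_{t-1}(\xi)$, then $\E X_t=0$ and $\E X_t^2=\frac1{12}$ imply
\begin{equation}\label{e_step}
\Phi_{t-1}(\xi)-\Phi_t(\xi)\geq\int_{v(\xi)-1/2}^{v(\xi)+1/2}H_t(v,\xi)\,dv-\frac{a}{12}.
\end{equation}
Assign $\xi$ to the leftmost cell $J=[\frac{j}{2},\frac{j+1}{2}]$, $j\in\mathbb{Z}$, inside the interval of integration. Let $d_J$ be the measure of the set of $\xi\in[0,D]$ assigned to $J$. For $d_J>0$, let $G_J$ be the average of $\int_JH_t(v,\xi)\,dv$ over this set, and let $k_J$ be the number of quadratic pieces of $R_t$ in $J$. Then $\sum_Jd_J=D$ and $\sum_J(k_J-1)\leq M$. We bound $G_J$ in two ways.
\begin{enumerate}
\item On a piece of length $\ell$, the excess agrees with a quadratic that is non-negative on $\mathbb{R}$ and has leading coefficient $1+a$. Its integral is at least $\ell^3/12$. By convexity, $G_J\geq1/(96k_J^2)$.
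\item The difference $H_t(v,\xi)-H_t(v,\xi')$ is affine in $v$ with slope $2a(\xi'-\xi)$. Both terms are non-negative, so their integrals over $J$ sum to at least $a|\xi-\xi'|/8$. Two independent uniform points from a set of measure $d_J$ have mean distance at least $d_J/3$. Hence $G_J\geq a\,d_J/48$.
\end{enumerate}
Take the geometric mean with weights $\frac13$ and $\frac23$. With $q\equiv k_Jh/(2d_J)$ this gives $G_J\geq\frac a8\,q^{-2/3}\geq\frac{a}{24}(5-2q)$. For $k_J\geq2$ it follows that
\[
G_J\geq\frac{a}{24}\left(5-\frac{2(k_J-1)h}{d_J}\right),
\]
and for $k_J=1$ this holds by item~1. Therefore $\sum_J(d_J/D)\,G_J\geq a/8$, and the average of (\ref{e_step}) over $\xi$ is at least $a/24$.

The mean square error given $\xi$ is at least $\Phi_0(\xi)$, and $\Phi_N\geq0$. Summing over $t$ shows that the mean square error is at least $Na/24=ND^2/(41472\,M^2)\geq n^3/(576\,M)^2$. Finally, average over the seed and pick a worst $\vx$.
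\end{proof}

\section{Probabilistic lower bound}\label{s_lower}
Theorem~\ref{t_ms} does not bound the error at a given failure probability, because rare failures can dominate the mean square. It also misses the factors $\sqrt{\lambda}$ and $B$. To recover all three, we cut the summation into about $\lambda$ phases. We count the states that one accurate phase needs (Section~\ref{s_phase}), describe the data (Section~\ref{s_data}), show that the errors of the phases add up (Section~\ref{s_chain}), and derive the bound (Section~\ref{s_bound}).

Throughout, $X_1,X_2,\ldots$ are independent and uniform on $[-1,1]$, and
\[
\beta\equiv10^{-5},\qquad w\equiv\sqrt{m},\qquad S\equiv X_1+\cdots+X_m,
\]
where $m\geq1$ is the length of a phase. We use the Paley--Zygmund inequality in this form: If $0<\E Y^4\leq3(\E Y^2)^2<\infty$, then
\begin{equation}\label{e_PZ}
\Pr[Y^2>\theta\,\E Y^2]\geq(1-\theta)^2/3,\qquad0<\theta<1.
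\end{equation}
It applies to $S$, where $\E S^2=m/3$, and to non-zero linear combinations of independent random signs. Chebyshev's inequality, (\ref{e_PZ}) with $\theta=\frac34$, and $\E e^{\theta X_1}\leq e^{\theta^2/6}$ give, respectively,
\begin{equation}\label{e_S}
\Pr[|S|\leq w]\geq\tfrac23,\qquad\Pr[|S|>\tfrac w2]\geq\tfrac1{48},\qquad\Pr[|S|>3w]\leq2e^{-27/2}<\tfrac\beta2.
\end{equation}

\subsection{A single phase}\label{s_phase}
A \emph{phase} consists of deterministic updates $\sigma_t=f_t(\sigma_{t-1},X_t)$, $1\leq t\leq m$, on a finite set of states. It comes with a real \emph{label} $c(s)$ for every state $s$, and with sets $\cA_1,\ldots,\cA_m$ of \emph{admissible} states.

The \emph{location} $\mu_t(s)$ is the smallest median of $c(\sigma_m)-X_{t+1}-\cdots-X_m$ when $\sigma_t$ is set to $s$. It does not depend on the initial state.

\begin{definition}\label{d_track}
Let $0<\eta\leq w/200$. The phase \emph{tracks} $v\in\mathbb{R}$ if for some initial state $\sigma_0$,
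\[
\Pr\left[\,|c(\sigma_m)-v-S|>\eta\,\right]\leq\beta
\qquad\text{and}\qquad
\frac1m\sum_{t=1}^m\Pr[\sigma_t\notin\cA_t]\leq0.02.
\]
\end{definition}

The next lemma rests on two facts. At a typical time the state must distinguish about $w$ positions of the partial sum, and at each position it must resolve the new summand to within about $\eta/w$.

\begin{lemma}\label{l_count}
Let the phase track $v$.

Then at least $10^{-5}\,m^2/\eta$ pairs $(t,s)$ satisfy $s\in\cA_t$ and $|\mu_t(s)-v|\leq5w$.
\end{lemma}

\begin{proof}
After subtracting $v$ from all labels we can assume $v=0$. Start from the state $\sigma_0$ in Definition~\ref{d_track}. Let $T$ be uniform on $\{1,\ldots,m\}$ and independent of everything else.
\begin{enumerate}
\item \emph{Locations.} Set $S_t\equiv X_1+\cdots+X_t$. Given $X_1,\ldots,X_t$, the number $\mu_t(\sigma_t)-S_t$ is a median of $c(\sigma_m)-S$. If it exceeds $\eta$ in magnitude, then $|c(\sigma_m)-S|>\eta$ has conditional probability at least $\frac12$. So this happens with probability at most $2\beta$. Together with $\Pr[|S_t|>4w]\leq\frac1{48}$ this gives
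\begin{equation}\label{e_b1}
\Pr[|\mu_T(\sigma_T)|>5w]\leq0.021.
\end{equation}

\item \emph{Transition probabilities are small.} Given the trajectory $\sigma_1,\ldots,\sigma_m$, the $X_t$ are independent and uniform on the cells
\[
C_t\equiv\{x\in[-1,1]:f_t(\sigma_{t-1},x)=\sigma_t\}.
\]
The transition from $\sigma_{t-1}$ to $\sigma_t$ has probability $\pi_t\equiv|C_t|/2$. Draw a second input $X_1',\ldots,X_m'$ independently from the same cells, and set $d_t\equiv X_t-X_t'$. Both inputs have the same distribution and the same final state, so $\Pr[|\sum_td_t|>2\eta]\leq2\beta$.

Given the trajectory and all $|d_t|$, the signs of the $d_t$ are independent and symmetric. By (\ref{e_PZ}), the event $|\sum_td_t|>\frac12\|d\|_2$ has conditional probability at least $\frac3{16}$. Hence $\Pr[\|d\|_2\geq4\eta]\leq11\beta$.

Set $\ell\equiv40\eta/w$. If $\|d\|_2<4\eta$, then at most $m/100$ indices have $|d_t|>\ell$. Thus $\Pr[|d_T|>\ell]\leq0.01+11\beta$. On the other hand, if $\pi_t\geq2\ell$ then $|C_t|\geq4\ell$, and $|d_t|>\ell$ has probability at least $\frac12$ given the trajectory. Therefore
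\begin{equation}\label{e_b2}
\Pr[\pi_T\geq80\eta/w]\leq0.02+22\beta\leq0.021.
\end{equation}

\item \emph{A martingale on the states.} Let $P$ be the projection of $\mathbb{R}$ onto $[-4w,4w]$, and
$g_t\equiv\E[P(c(\sigma_m))\,|\,X_1,\ldots,X_t]$. This martingale is a function of the current state, $g_t=G_t(\sigma_t)$. From $|P(S)-S|\leq S^2/(16w)$ and $\E S^4\leq m^2/3$ follows
\begin{equation}\label{e_clip}
\sqrt{\E(g_m-S)^2}\leq\eta+8w\sqrt{\beta}+\frac{w}{16\sqrt3}\leq0.07\,w.
\end{equation}
The quantities $\rho_t\equiv g_t-g_{t-1}-X_t$ play the role of roundoffs, and they have zero conditional mean by construction. They are orthogonal and $g_m-S=g_0+\sum_t\rho_t$, so $\E\rho_T^2\leq\frac1{200}$. Call step $t$ \emph{regular} if $\E[\rho_t^2\,|\,\sigma_{t-1}]\leq\frac1{72}$. This is a property of $\sigma_{t-1}$. Markov's inequality gives
\begin{equation}\label{e_b3}
\Pr[\text{step $T$ is not regular}]\leq0.36,\qquad\Pr[|\rho_T|>1]\leq0.005.
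\end{equation}

\item \emph{The martingale is spread out.} Partition $\mathbb{R}$ into half-open intervals $I$ of length $\frac14$, and set
\[
q_t(I)\equiv\Pr[\text{step $t$ is regular and }g_{t-1}\in I].
\]
Let tildes denote an independent run from $\sigma_0$. Then $|g_t-\tilde g_t|$ is a submartingale that starts at zero. Suppose step $t$ is regular in both runs, and $g_{t-1}$ and $\tilde g_{t-1}$ lie in the same $I$. Since $X_t-\tilde X_t$ is symmetric, the conditional mean of $|g_t-\tilde g_t|$ is at least
\[
\E|X_t-\tilde X_t|-\sqrt{\tfrac2{72}}=\tfrac23-\tfrac16\geq|g_{t-1}-\tilde g_{t-1}|+\tfrac14.
\]
Summing over $t$ and using (\ref{e_clip}) gives
\[
\frac14\sum_{t=1}^m\sum_Iq_t(I)^2\leq\E|g_m-\tilde g_m|\leq\sqrt{2\,\E g_m^2}\leq w.
\]
This is a discrete form of Krylov's occupation estimate \cite{Kry}. Call $I$ \emph{heavy} at step $t$ if $q_t(I)>16/w$. Then
\begin{equation}\label{e_b4}
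\Pr[\text{step $T$ is regular and $g_{T-1}$ lies in a heavy interval}]\leq\frac{w}{16}\cdot\frac{4w}{m}=0.25.
\end{equation}

\item \emph{Counting.} Let $\mathcal{G}$ be the event that $\sigma_T\in\cA_T$ and that none of the events in (\ref{e_b1}), (\ref{e_b2}), (\ref{e_b3}) and (\ref{e_b4}) occurs. Then $\Pr[\mathcal{G}]\geq0.32$.

Fix $(t,s)$. If $\mathcal{G}$ occurs with $T=t$ and $\sigma_t=s$, then $|g_{t-1}-G_t(s)|\leq2$. So step $t$ is regular, and $g_{t-1}$ lies in one of at most 17 intervals that are not heavy. The states $\sigma_{t-1}$ with these properties have total probability at most $17\cdot16/w$. Only transitions to $s$ with probability below $80\eta/w$ contribute to $\mathcal{G}$. Hence
\[
\Pr[\mathcal{G},\,T=t,\,\sigma_t=s]\leq\frac1m\cdot\frac{272}{w}\cdot\frac{80\eta}{w}=\frac{21760\,\eta}{m^2}.
\]
\end{enumerate}
Thus at least $0.32\,m^2/(21760\,\eta)\geq10^{-5}m^2/\eta$ pairs occur on $\mathcal{G}$. Each of them has the two stated properties.
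\end{proof}

Call $\xi\in\mathbb{R}$ \emph{exceptional} for the phase if $|\xi-v|<3w$ for some tracked $v$.

\begin{corollary}\label{c_exc}
The set of exceptional points has measure at most
\[
2.6\cdot10^6\,\frac{\eta}{w^3}\sum_{t=1}^m|\cA_t|.
\]
\end{corollary}

\begin{proof}
Tracked numbers more than $10w$ apart yield disjoint sets of pairs in Lemma~\ref{l_count}. So a maximal family of such numbers has at most $10^5\,\eta\,m^{-2}\sum_t|\cA_t|$ members. Every exceptional point is within $13w$ of a member.
\end{proof}

\subsection{The data}\label{s_data}
Let $L\geq1$ be the number of phases, with $N\equiv Lm\leq n-1$. Choose a binade $i$ uniformly from $\{0,\ldots,B-1\}$ and an offset $\xi$ uniformly from $[0,N]$, independently of each other and of the $X_t$. With $\alpha\equiv2^i/(6N)$, set $\vy=\one$ and
\begin{equation}\label{e_data}
x_1=\alpha\,(6N+\xi),\qquad x_{t+1}=\alpha\,(1+X_t),\quad1\leq t\leq N,
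\end{equation}
and $x_k=0$ for $k>N+1$. All partial sums lie in $[2^i,\,9N\alpha]=[2^i,\,1.5\cdot2^i]$.

Fix the seed. \emph{Time} $t$ is the moment after $x_{t+1}$ has been read. Phase $j$ consists of the times $(j-1)m<t\leq jm$.

The remaining summands reveal the binade, so an accumulator might use the same states in all binades. To exclude this, call a state \emph{admissible} for binade $i$ at time $t$ if reading only summands $x_k=0$, $y_k=1$ from then on leads to an output in $[0.9\cdot2^i,\,1.65\cdot2^i]$. These intervals are disjoint. Hence the sets $\cA_{i,t}$ of admissible states satisfy
\begin{equation}\label{e_disj}
\sum_{i=0}^{B-1}|\cA_{i,t}|\leq M,\qquad1\leq t\leq N.
\end{equation}
A phase raises an \emph{alarm} if the state is inadmissible at more than $m/100$ of its times.

\subsection{Adding the errors of the phases}\label{s_chain}
Fix the seed and the binade. We attach an interval to every state, as Wang \cite{Wang} does for deterministic counters. Here the end points are quantiles of the future output, at the levels
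\[
p_j\equiv\tfrac12\,(\beta/4)^{L-j},\qquad0\leq j\leq L.
\]
Put the accumulator into state $s$ at time $jm$, and let it finish on the data (\ref{e_data}). Let $\mathcal{F}_j$ be the event that one of the phases $j+1,\ldots,L$ raises an alarm, and set
\[
W_j\equiv\hz/\alpha-7N-X_{jm+1}-\cdots-X_N.
\]
For the actual run, $\hz-\vx^T\vy=\alpha\,(W_0-\xi)$.

If $\Pr[\mathcal{F}_j]\geq p_j$, set $r_j(s)\equiv\infty$ and $c_j(s)\equiv0$. Otherwise let $c_j(s)$ and $r_j(s)$ be the center and radius of the interval $[V,U]$, where
\[
U\equiv\max\{v:\Pr[W_j\geq v\text{ or }\mathcal{F}_j]\geq p_j\},\qquad
V\equiv\min\{v:\Pr[W_j\leq v\text{ or }\mathcal{F}_j]\geq p_j\}.
\]
Both are finite, and $V\leq U$ because $p_j\leq\frac12$. Note that $\max\{U-v,v-V\}=r_j(s)+|c_j(s)-v|$. In either case, for all real $v$ and $\theta$,
\begin{align}
r_j(s)+|c_j(s)-v|\geq\theta\quad&\Longrightarrow\quad\Pr[|W_j-v|\geq\theta\text{ or }\mathcal{F}_j]\geq p_j,\label{e_q1}\\
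\Pr[|W_j-v|\geq\theta\text{ or }\mathcal{F}_j]\geq2p_j\quad&\Longrightarrow\quad r_j(s)+|c_j(s)-v|\geq\theta.\label{e_q2}
\end{align}
Given $0<\eta\leq w/200$, set $\kappa\equiv\eta/(7w)<\frac12$, and define the potential
\[
\Phi_j(\xi)\equiv\min_s\left\{r_j(s)+\kappa\,|c_j(s)-\xi|\right\}\in[0,\infty].
\]
We regard phase $j$ as a phase in the sense of Section~\ref{s_phase}, with the labels $c_j$ and the admissible sets $\cA_{i,t}$.

\begin{lemma}\label{l_chain}
Let $1\leq j\leq L$ and $\xi\in\mathbb{R}$.

Then $\Phi_{j-1}(\xi)\geq\Phi_j(\xi)-\eta/7$. If $\xi$ is not exceptional for phase $j$, then $\Phi_{j-1}(\xi)\geq\Phi_j(\xi)+\eta/14$.
\end{lemma}

\begin{proof}
We can assume $\Phi_{j-1}(\xi)<\infty$. Let $s$ attain this minimum, and set $v\equiv c_{j-1}(s)$. Run phase $j$ from $s$. Let $S$ be the sum of its $X_t$, let $s'$ be its final state, and set $\Delta\equiv|c_j(s')-v-S|$.

Suppose $r_j(s')+\Delta\geq\theta$ holds with probability at least $\beta/2$. Condition on phase $j$, and apply (\ref{e_q1}) at the point $v+S$. Since $W_{j-1}=W_j-S$ and $\mathcal{F}_j\subset\mathcal{F}_{j-1}$,
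\[
\Pr[|W_{j-1}-v|\geq\theta\text{ or }\mathcal{F}_{j-1}]\geq\beta p_j/2=2p_{j-1}.
\]
Then (\ref{e_q2}) gives $r_{j-1}(s)\geq\theta$. In particular, $r_j$ is not identically infinite, so $\Phi_j(\xi)$ is finite.

The definition of $\Phi_j$ and the triangle inequality imply
\[
r_j(s')+\Delta\geq\Phi_j(\xi)-\kappa\,|v+S-\xi|+\Delta/2.
\]
Set $\Gamma\equiv\kappa\left(|v-\xi|-|v+S-\xi|\right)+\Delta/2$. Since $\Phi_{j-1}(\xi)=r_{j-1}(s)+\kappa|v-\xi|$, we have shown for every real $\theta$ that
\begin{equation}\label{e_gain}
\Pr[\Gamma\geq\theta]\geq\beta/2\quad\Longrightarrow\quad\Phi_{j-1}(\xi)\geq\Phi_j(\xi)+\theta.
\end{equation}
If $|S|\leq w$ then $\Gamma\geq-\kappa w=-\eta/7$. So (\ref{e_S}) and (\ref{e_gain}) give the first claim. Now let $\xi$ be non-exceptional.
\begin{enumerate}
\item Let $|v-\xi|\geq3w$. By (\ref{e_S}) and symmetry, with probability at least $\frac1{96}-\frac\beta4\geq\frac\beta2$ the sum $S$ has the sign of $\xi-v$ and satisfies $\frac w2<|S|\leq3w$. Then $\Gamma\geq\kappa|S|\geq\eta/14$.
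\item Let $|v-\xi|<3w$. Then the phase does not track $v$. Because $r_{j-1}(s)$ is finite, phase $j$ raises an alarm with probability below $p_{j-1}\leq0.01$. So the initial state $s$ satisfies the second condition in Definition~\ref{d_track}. It must violate the first one, that is, $\Pr[\Delta>\eta]>\beta$. By (\ref{e_S}), with probability at least $\beta/2$ both $\Delta>\eta$ and $|S|\leq3w$ hold. Then $\Gamma\geq\eta/2-3\kappa w=\eta/14$.
\end{enumerate}
In both cases (\ref{e_gain}) gives the second claim.
\end{proof}

\subsection{The lower bound}\label{s_bound}
It remains to choose the number and the length of the phases.

\begin{theorem}\label{t_lower}
Let $n\geq2$ and $0<\delta\leq10^{-9}$, and let an accumulator with $M$ states be $(\varepsilon,\delta)$-accurate on $B$ binades.

Then $\varepsilon\geq10^{-12}\,\Psi(B/M)$, with $\Psi$ as in (\ref{e_psi}). This remains true if accuracy is required only for $\vx\geq0$ and $\vy=\one$.
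\end{theorem}

\begin{proof}
Set $u\equiv\min\{B/M,1\}$, so that $\Psi(u)=\Psi(B/M)$.
\begin{enumerate}
\item \emph{Parameters.} Let $\nu\equiv\min\{n,1/u\}\geq1$ and $L_0\equiv\lfloor\frac19\log_{10}(1/\delta)\rfloor\geq1$, so that $\lambda\leq43L_0$. Choose
\[
L\equiv\min\{L_0,\lceil\nu/2\rceil\},\qquad m\equiv\left\lfloor\lceil\nu/2\rceil/L\right\rfloor,\qquad\eta\equiv10^{-8}\,w\,Nu.
\]
Then $\nu/4\leq N\leq\lceil\nu/2\rceil\leq\min\{n-1,1/u\}$, and hence $\eta\leq w/200$. Also $L\geq\min\{\lambda,\nu\}/43$, which gives
\begin{equation}\label{e_par}
1\geq u\sqrt{LN}\geq\frac{\min\{u\sqrt{\nu\lambda},\,u\nu\}}{\sqrt{172}}\geq\frac{\Psi(u)}{14}.
\end{equation}

\item \emph{A large error or an alarm is not too rare.} Fix the seed and use the data (\ref{e_data}). By Corollary~\ref{c_exc} and (\ref{e_disj}), the probability over $(i,\xi)$ that $\xi$ is exceptional for a given phase is at most
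\[
\frac1N\cdot2.6\cdot10^6\,\frac{\eta}{w^3}\cdot\frac{mM}{B}\leq0.026.
\]
By Markov's inequality, with probability at least $\frac12$ the offset $\xi$ is exceptional for at most $L/6$ phases. For such $(i,\xi)$, Lemma~\ref{l_chain} and $\Phi_L\geq0$ give
\[
\Phi_0(\xi)\geq\frac{5L}{6}\cdot\frac{\eta}{14}-\frac L6\cdot\frac\eta7=\frac{L\eta}{28}.
\]
The actual state $s$ at time 0 satisfies $r_0(s)+|c_0(s)-\xi|\geq\Phi_0(\xi)$. Apply (\ref{e_q1}) and average over $(i,\xi)$,
\begin{equation}\label{e_event}
\Pr\left[\,|\hz-\vx^T\vy|\geq\alpha L\eta/28\ \text{ or some phase raises an alarm}\,\right]\geq\tfrac14\,(\beta/4)^L.
\end{equation}
This holds for every seed, hence also for the random seed.

\item \emph{Accuracy makes this event rare.} Suppose that
\begin{equation}\label{e_contra}
\varepsilon<\frac{L\eta}{252\,N}=\frac{10^{-8}}{252}\,u\sqrt{LN}.
\end{equation}
Since $|\vx|^T|\vy|\leq9N\alpha$, an error of size $\alpha L\eta/28$ exceeds $\varepsilon|\vx|^T|\vy|$. It therefore has probability at most $\delta$.

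By (\ref{e_par}) we have $\varepsilon<0.1$. If the state at time $t$ is inadmissible, then the accumulator fails on the data obtained from (\ref{e_data}) by setting $x_k=0$ for $k>t+1$. These data are covered by Definition~\ref{d_acc}, so this has probability at most $\delta$ for each $t$. By Markov's inequality, each phase raises an alarm with probability at most $100\,\delta$.

The probability in (\ref{e_event}) is thus at most $101L\delta$. Hence
\[
\delta\geq\frac{(\beta/4)^L}{404\,L}\geq(\beta/1616)^L>10^{-9L},
\]
which contradicts $L\leq L_0$.
\end{enumerate}
So (\ref{e_contra}) is false, and (\ref{e_par}) gives $\varepsilon\geq10^{-8}\,\Psi(u)/3528\geq10^{-12}\,\Psi(u)$.
\end{proof}

\begin{remark}[Floating point data]\label{r_fp}
The bound does not rely on inputs with infinitely many digits. Suppose accuracy is required only if $\vy=\one$ and the $x_k\geq0$ have $q$-bit significands and unrestricted exponents, where $2^{1-q}\leq\varepsilon\leq\frac13$. The proof uses only data with sums in $[1,\frac34\cdot2^B]$. Rounding each $x_k$ upward on arrival keeps the sum in $[1,2^B]$, and gives an accumulator that is $(3\varepsilon,\delta)$-accurate on these data. Hence $3\varepsilon\geq10^{-12}\,\Psi(B/M)$.
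\end{remark}

\section{Optimal error and optimal memory}\label{s_opt}
We combine the two bounds to determine the optimal error (Section~\ref{s_err}), and then solve for the memory (Section~\ref{s_mem}).

\subsection{Optimal error}\label{s_err}
Let $\varepsilon_*$ be the infimum of all $\varepsilon$ for which some accumulator with $M$ states is $(\varepsilon,\delta)$-accurate on $B$ binades.

\begin{theorem}\label{t_main}
Let $n\geq2$, $M\geq1$, $B\geq1$ and $0<\delta\leq10^{-9}$.

Then
\[
10^{-12}\,\Psi(B/M)\leq\varepsilon_*\leq32\,\Psi(B/M).
\]
If the upper bound is less than one, it is achieved by stochastic rounding.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{t_lower}. The output $\hz=0$ achieves $\varepsilon=1$, so assume $32\,\Psi(B/M)<1$. Since $\Psi(u)\geq\min\{u,1\}$, this implies $M>32B$. Choose $p$ with $4B\,2^p\leq M<8B\,2^p$. Then $\mathbb{F}$ fits into $M$ states by (\ref{e_size}), and $2^{-p}<8B/M$. Now apply Theorem~\ref{t_upper}.
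\end{proof}

\begin{remark}[Comparison]
Let $u=B/M$ and $\lambda u\leq1$. Theorem~\ref{t_main} has three regimes.
\begin{enumerate}
\item For $n\leq\lambda$, the traditional order $n\,u$ is optimal.
\item For $\lambda\leq n\leq1/u$, the order $\sqrt{n\lambda}\,u$ of (\ref{e_IZ}) is optimal.
\item For $n\geq1/u$, the optimal order is $\sqrt{\lambda u}$ and does not depend on $n$.
\end{enumerate}
A deterministic accumulator that is accurate for one $\delta<1$ is accurate for all $\delta>0$. Letting $\delta\to0$ in Theorem~\ref{t_lower} gives $\varepsilon\geq10^{-12}\min\{nu,1\}$. Thus no deterministic one-pass arithmetic obeys Wilkinson's rule for all non-negative data.
\end{remark}

\subsection{Optimal memory}\label{s_mem}
A constant factor in the number of states is an additive constant in the number of bits.

\begin{corollary}\label{c_mem}
Let $n\geq2$, $0<\varepsilon<10^{-12}$, $0<\delta\leq10^{-9}$, and
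\[
Q\equiv\min\left\{n/\varepsilon,\ \sqrt{n\lambda}/\varepsilon,\ \lambda/\varepsilon^2\right\}.
\]
Then the least number $M$ of states for $(\varepsilon,\delta)$-accuracy on $B$ binades satisfies $10^{-24}BQ\leq M\leq128\,BQ$. Thus $\log_2B+\log_2Q\pm\mathcal{O}(1)$ bits are necessary and sufficient. The lower bound holds already for $\vx\geq0$ and $\vy=\one$.
\end{corollary}

\begin{proof}
Theorem~\ref{t_lower} gives $\Psi(B/M)\leq10^{12}\varepsilon<1$. So one of the first three terms in $\Psi$ is at most $10^{12}\varepsilon$, and we solve for $M$. For the upper bound choose $16Q\leq2^p<32Q$ in Theorem~\ref{t_upper}, and use (\ref{e_size}).
\end{proof}

The two summands $\log_2B$ and $\log_2Q$ are, up to constants, the lengths of the exponent and the significand of a floating point number.

An \emph{$(\varepsilon,\delta)$-counter with range $K$} is a randomized finite automaton whose output after $k$ increments is within $\varepsilon k$ of $k$ with probability at least $1-\delta$, for each $1\leq k\leq K$.

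\begin{corollary}[Approximate counting]\label{c_count}
Let $0<\varepsilon\leq10^{-13}$, $0<\delta\leq10^{-9}$ and $K\geq(\lambda/\varepsilon)^4$.

Then the least number of bits in an $(\varepsilon,\delta)$-counter with range $K$ is
\[
\log_2\log_2K+2\log_2(1/\varepsilon)+\log_2\log_2(1/\delta)\pm\mathcal{O}(1).
\]
\end{corollary}

\begin{proof}
The upper bound is due to Nelson and Yu \cite[Theorem 1.2]{NY}. With a fixed number of states it also follows from the third term in Theorem~\ref{t_upper}, applied with $B=\lceil\log_2K\rceil$.

For the lower bound, turn a counter with $M$ states into an accumulator for $\vx\geq0$ and $\vy=\one$. Set
\[
n\equiv\lceil\lambda/\varepsilon^2\rceil,\qquad D\equiv n/\varepsilon,\qquad B\equiv\lfloor\tfrac14\log_2K\rfloor\geq\tfrac15\log_2K.
\]
Step $k$ performs $\lceil Dx_k\rceil$ increments, and the output of the counter is divided by $D$. If $z\equiv\vx^T\one\in[1,2^B]$, then the number of increments lies between $Dz$ and $(1+\varepsilon)Dz$. It does not exceed $K$, because $2D\leq(\lambda/\varepsilon)^3\leq K^{3/4}$. So the accumulator is $(3\varepsilon,\delta)$-accurate. Corollary~\ref{c_mem} gives
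\[
M\geq10^{-24}\,B\,\frac{\lambda}{9\varepsilon^2}\geq10^{-26}\,\frac{\lambda}{\varepsilon^2}\,\log_2K.\qedhere
\]
\end{proof}

\section{Conclusions, and future work}\label{s_conc}
For $\delta\leq10^{-9}$ we determined, up to absolute constants, how the best guaranteed error of a one-pass inner product depends on the dimension, the memory, the dynamic range and the failure probability. No number format, compensation scheme, bias or correlation of roundoffs improves the order attained by floating point arithmetic with stochastic rounding.

\paragraph{Issues}
The constant $10^{-12}$ settles growth rates, but it is much too small to rank specific 16-bit or 32-bit formats. We made no attempt to optimize it, and the constant in Theorem~\ref{t_ms} suggests that much of the loss comes from the handling of rare failures. Theorem~\ref{t_lower} does not cover failure probabilities above $10^{-9}$.

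The lower bounds concern guarantees for all data, read in a prescribed order. Structured data, or an algorithm that can reorder the summands, may need less memory. So may data that carry fewer digits than the requested accuracy, see Remark~\ref{r_fp}.

Finally, we treated a single inner product. Block formats and vector quantization let many inner products share one memory. Our argument does not decide whether this can save more than a constant number of bits per inner product.

\end{document}
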